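# The geodesic endpoint problem on the Stiefel manifold for β < 1: short geodesics are CLS-hard and curve shortening is PLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the Riemannian logarithm on the Stiefel manifold $\mathrm{St}(n,p)$ look for some geodesic between two given points, and their linear convergence is known only locally. We identify an obstruction to global versions. Fix a rational parameter $\beta\in(0,1)$ in the family of metrics of Hüper et al.; the canonical metric is $\beta=\frac12$. Let $n\ge2p$, let $p$ be part of the input, and let the tolerance $\varepsilon$ on the endpoint be written in binary. We prove that finding any *short* geodesic is CLS-hard. Here, short refers to a spectral bound satisfied by every output of the matrix-algebraic logarithm algorithms. We also prove that finding a geodesic no longer than a given curve is PLS-complete, although it can be done in time polynomial in $1/\varepsilon$. Both hardness results follow from a universality theorem: near a conjugate point, the short geodesics solve a cubic matrix equation that can encode the critical points of a large class of polynomials.

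## 1. Introduction

Averaging, interpolating and clustering orthonormal frames all require geodesics between prescribed points of the Stiefel manifold [7]. Two tasks are usually distinguished. The *logarithm problem* asks for a minimal geodesic. The *geodesic endpoint problem* asks for a geodesic without requiring minimality, and it is the one that the available algorithms address [5, 16, 21, 23, 24].

Mataigne, Zimmermann and Miolane [16] extended the matrix-algebraic algorithm of [23, 24] from the canonical metric to the one-parameter family of [12]. They analyzed its local linear convergence, and they proposed to enlarge its radius of convergence through a better initialization. This raises a natural question. Can some variant, or any other method, converge linearly for all inputs at a rate that is not exponentially slow? Since minimality is not required, a lower bound for global optimization would not settle this question.

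**Original contribution.** We give a negative answer under standard complexity assumptions. Fix a rational $\beta\in(0,1)$ and let $n\ge 2p$, with $p$ part of the input and $\varepsilon$ in binary.

- Finding any short geodesic up to a residual $\varepsilon$ is CLS-hard, and it is CLS-complete near a conjugate point (Theorem 6.1). It is thus at least as hard as finding a fixed point of projected gradient descent for a general smooth function. This covers every variant of the algorithm of [16].
- Finding a geodesic no longer than a given curve is PLS-complete (Theorem 6.3). This is the task of curve-shortening methods such as leapfrog. It is solvable in time polynomial in the input size and $1/\varepsilon$, so the obstruction concerns precisely the dependence on $\log(1/\varepsilon)$.
- Both results come from a normal form for the endpoint problem (Theorem 4.5) and from its universality (Theorem 5.3).

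Some restriction on the geodesic is necessary, because geodesics of length about $1/\varepsilon$ with residual $\varepsilon$ can be written down explicitly (Appendix A). Our lower bounds are worst-case statements, and the hard instances are very ill-conditioned. We claim no hardness for $\beta\ge1$, for fixed $p$, or for random inputs.

**Organization.** Section 2 recalls the geometry and states the two problems. Section 3 reviews earlier work. Section 4 derives the normal form, Section 5 proves its universality, and Section 6 draws the consequences for complexity.

**Notations.** $\mathrm{Skew}(p)$ is the space of skew-symmetric $p\times p$ matrices, and $\mathrm{sym}\,M$, $\mathrm{skew}\,M$ are the symmetric and skew-symmetric parts of $M$. The matrix $I_{n\times p}$ consists of the first $p$ columns of $I_n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius or Euclidean inner product and norm, and $\|\cdot\|_2$ for the spectral norm. Inputs are rational and written in binary. A real number is *computed* if $b$ of its bits are obtained in time polynomial in $b$ and the input size.

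## 2. Background on the Stiefel manifold

### 2.1. Metrics and geodesics

Let $\mathrm{St}(n,p)=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}$ with $n>p$. A tangent vector at $U$ is $\Delta=UA+QB$, where $A\in\mathrm{Skew}(p)$ and $[U\ Q]$ has orthonormal columns. For $\beta>0$, the $\beta$-metric [12] is given by $\|\Delta\|_\beta^2=\beta\|A\|^2+\|B\|^2$. It is the canonical metric for $\beta=\frac12$ and the Euclidean metric for $\beta=1$. Its distance is denoted by $d_\beta$. With $\tau=1-2\beta$, its geodesics are [24, Eq. 10]

$$
\mathrm{Exp}_U(t\Delta)=[U\ Q]\,e^{tX}\begin{bmatrix}I_p\\0\end{bmatrix}e^{t\tau A},\qquad X=\begin{bmatrix}2\beta A&-B^T\\B&0\end{bmatrix}.\tag{2.1}
$$

We use two standard facts.

First, (2.1) shows that the derivatives of $\mathrm{Exp}_U$ of any fixed order are bounded independently of $n$ and $p$. Moreover, $d_\beta$ is bilipschitz equivalent to the Frobenius distance [15]. Hence there is a rational $\varrho=\varrho(\beta)>0$ such that, for $\|V-W\|\le2\varrho$, the minimal geodesic from $V$ to $W$ is unique. Its velocity $\mathrm{Log}_VW$ has bounded first and second derivatives in $W$. It is computed by the contraction $\Delta\mapsto\Delta+\mathrm{Proj}_V(W-\mathrm{Exp}_V\Delta)$, where $\mathrm{Proj}_V$ is the tangent projection.

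Second, any computed point of $\mathrm{St}(n,p)$ can be rounded in polynomial time to a nearby rational point of $\mathrm{St}(n,p)$. It suffices to round the Givens rotations of a QR factorization to rational rotations.

### 2.2. Two forms of the geodesic endpoint problem

We call $\Delta=UA+QB$, and the geodesic that it generates, **short** if

$$
\left\|\begin{bmatrix}\beta A\\B\end{bmatrix}\right\|_2\le\pi .
$$

This holds whenever $\|X\|_2\le\pi$. For $\beta\le1$, it also holds whenever $\|\Delta\|_2\le\pi$.

**Problem 2.1** (The short endpoint problem). *Given $U,\widetilde U\in\mathrm{St}(n,p)$ joined by a short geodesic, and $\varepsilon>0$, find a short $\Delta$ with $\|\mathrm{Exp}_U(\Delta)-\widetilde U\|\le\varepsilon$.*

For the canonical metric, every pair is admissible. Indeed, a minimal geodesic lifts to a minimal geodesic $e^{tX}$ of $\mathrm{SO}(n)$, so that $\|X\|_2\le\pi$.

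A *polygon* is a list $U_0,\dots,U_N\in\mathrm{St}(n,p)$ with $\|U_{i+1}-U_i\|\le\varrho$. Its length is $\ell=\sum_i d_\beta(U_i,U_{i+1})$.

**Problem 2.2** (The curve-shortening problem). *Given a polygon of length $\ell$ from $U$ to $\widetilde U$, and $\varepsilon>0$, find $\Delta$ with $\|\mathrm{Exp}_U(\Delta)-\widetilde U\|\le\varepsilon$ and $\|\Delta\|_\beta\le\ell+\varepsilon$.*

## 3. State of the art

The algorithms of [16, 23, 24] maintain a matrix $V_k\in\mathrm{SO}(2p)$ whose first block column is $[U\ Q]^T\widetilde U$. They compute

$$
\begin{bmatrix}2\beta A_k&-B_k^T\\B_k&C_k\end{bmatrix}=\log\left(V_k\begin{bmatrix}e^{-\tau\widehat A_k}&0\\0&I_p\end{bmatrix}\right),\qquad V_{k+1}=V_k\begin{bmatrix}I_p&0\\0&e^{\Gamma_k}\end{bmatrix}.\tag{3.1}
$$

The variants differ in the choice of $V_0$, $\widehat A_k$ and $\Gamma_k$. Since the logarithm is principal, $\Delta_k=UA_k+QB_k$ is always short. By (2.1), its residual is at most $\|C_k\|+|\tau|\,\|\widehat A_k-A_k\|$. These methods therefore address Problem 2.1. The leapfrog method [18, 21] and path straightening [5] address Problem 2.2.

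For $\beta<1$, Absil and Mataigne [1] found a conjugate point along the geodesic with $A=0$ and $B=I$. It occurs at the time $\omega\in(\frac\pi2,\pi)$ defined by

$$
\omega\cot\omega=-c,\qquad c:=\frac{\beta}{1-\beta}.\tag{3.2}
$$

For the canonical metric, $\omega\approx2.029$. This conjugate point bounds the injectivity radius, on which see also [20], and our hard instances lie near it.

The known obstructions are of a different kind. Wang and Lim [22] showed that the exact geodesic between two points has no closed form, which leaves fast iterations possible. The NP-hardness results of [14] and [2] concern optimization over $\mathrm{St}(n,p)$ and critical points of general polynomials. We know of no earlier complexity lower bound for the endpoint problem.

The class PLS [13] consists of the search problems that reduce to finding a local optimum of a potential on a finite set, where the potential and an improving neighbour are computable in polynomial time. The class CLS [6] is its continuous analogue, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [9]. Neither class is believed to be solvable in polynomial time; see [10] for cryptographic evidence. We rely on the following results.

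**Theorem 3.1.**

*(a) [10, Main Result] Finding an exact KKT point of a quadratic polynomial on a box is CLS-complete.*

*(b) [11, Theorem 3.1] Let $\varphi:\mathbb R^2\to\mathbb R$ and $\nabla\varphi$ be given by polynomial-time machines. Assume that $|\varphi|\le B_\varphi$ and that $\nabla\varphi$ is $L$-Lipschitz, with $B_\varphi$ and $L$ given. Given $\zeta>0$, finding $x$ with $\|\nabla\varphi(x)\|\le\zeta$ is PLS-hard.*

## 4. The geodesics near a conjugate point

In this section, $0<\beta<1$ and $n\ge2p$. The notation $O(\cdot)$ hides factors that depend on $\beta$ and grow at most polynomially with $p$. Set $\mu=\cos\omega\in(-1,0)$ and $g(x)=\arccos^2x$. Since $g'(\cos\theta)=-2\theta/\sin\theta$, we have

$$
g'<0,\qquad g''>0,\qquad \mu g'(\mu)=2c.\tag{4.1}
$$

### 4.1. Reduction to the Euclidean metric

For a curve $Z:[0,1]\to\mathrm{St}(n,p)$, let $E(Z)=\int_0^1\|\dot Z\|^2dt$. Part (a) of the next lemma is the usual multiplier argument for harmonic maps into spheres. Parts (b) and (c) express the Cheeger deformation structure of the family; see [17].

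**Lemma 4.1.** *Let $Z$ be the Euclidean geodesic with $Z(0)=U$ and $\dot Z(0)=Ua+QB$, and let $T=B^TB$.*

*(a) We have $Z^T\dot Z=a$. If $\|T-a^2\|_2\le\pi^2$, then $Z$ minimizes $E$ among the curves with its endpoints.*

*(b) Let $\Delta=UA+QB$, $a=\beta A$ and $\Omega=(1-\beta)A=a/c$. Then $\mathrm{Exp}_U(t\Delta)=Z(t)e^{t\Omega}$ and $\|\Delta\|_\beta^2=E(Z)+c\|\Omega\|^2$.*

*(c) For every $\Omega\in\mathrm{Skew}(p)$, the curve $Z(t)e^{t\Omega}$ has constant $\beta$-speed, whose square is at most $E(Z)+c\|\Omega\|^2$.*

*Proof.* Differentiating (2.1) with $\beta=1$ gives $Z^T\dot Z=a$ and $\ddot Z=-Z\Sigma(t)$, where $\Sigma(t)=e^{ta}(T-a^2)e^{-ta}$. Let $Z+D$ be another curve in $\mathrm{St}(n,p)$ with the same endpoints. Then $Z^TD+D^TZ=-D^TD$, and an integration by parts yields

$$
E(Z+D)-E(Z)=\int_0^1\big(\|\dot D\|^2-\mathrm{Tr}(\Sigma D^TD)\big)\,dt .
$$

This is nonnegative by Wirtinger's inequality, which proves (a). Part (b) is read off from (2.1). In (c), the squared speed is $\beta\|a+\Omega\|^2+\|B\|^2$. The Cauchy–Schwarz inequality gives $\beta\|a+\Omega\|^2\le\|a\|^2+c\|\Omega\|^2$, because $1+1/c=1/\beta$. ∎

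Two pairs $(U,\widetilde U)$ with the same matrix $M=U^T\widetilde U$ are congruent under $\mathrm O(n)$. We may thus write $\mathcal D(M)=d_1(U,\widetilde U)^2$ for the squared Euclidean geodesic distance.

**Lemma 4.2.** *The function $\mathcal D$ is $O(1)$-Lipschitz on $\{\|M\|_2\le(1+|\mu|)/2\}$. If $\Omega\in\mathrm{Skew}(p)$ has eigenvalues $i\psi_1,\dots,i\psi_p$, then*

$$
\mathcal D(\mu e^{-\Omega})=G(\Omega):=\sum_j g(\mu\cos\psi_j).
$$

*Proof.* Fix $Q\in\mathrm{St}(n,p)$ with $Q^TU=0$. The map $M\mapsto UM+Q(I-M^TM)^{1/2}$ has a bounded derivative on this convex set, which gives the first claim.

Let $U^T\widetilde U=\mu e^{-\Omega}$ and $\Theta=\arccos(\mathrm{sym}(\mu e^{-\Omega}))$. For a unit eigenvector $v$ of $\Theta$ with eigenvalue $\theta$, the unit vectors $Uv$ and $\widetilde Uv$ make the angle $\theta$. Summing over an orthonormal eigenbasis shows that every curve from $U$ to $\widetilde U$ has energy at least $\mathrm{Tr}\,\Theta^2=G(\Omega)$. Since $\Theta$ commutes with $\Omega$, the curve

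$$
\big(U\sin((1-t)\Theta)+\widetilde U\sin(t\Theta)\big)(\sin\Theta)^{-1}
$$

stays in $\mathrm{St}(n,p)$, and it attains this bound. ∎

### 4.2. Localization of the short geodesics

A hardness proof must control all admissible geodesics, including those that are saddle points of the energy. The next lemma provides this control.

**Lemma 4.3.** *Let $\Delta=UA+QB$ and $M=U^T\mathrm{Exp}_U(\Delta)$, with $\|M-\mu I\|\le\eta\le(1-|\mu|)/2$. Assume that $\Delta$ is short or that $\|\Delta\|_\beta^2\le p\omega^2+\eta$. Then*

$$
\|A\|+\|B^TB-\omega^2I\|=O(\eta^{1/8}).
$$

*Proof.* Take $Z$ and $\Omega$ as in Lemma 4.1(b), so that $Z(0)^TZ(1)=Me^{-\Omega}$.

Assume first that $\Delta$ is short. By Lemmas 4.1(a) and 4.2, $E(Z)=G(\Omega)+O(\eta)$. For $s>0$, the curve $Z(t)e^{-st\Omega}$ has energy $E(Z)+(s^2-2cs)\|\Omega\|^2$, because $Z^T\dot Z=c\Omega$. Hence

$$
G((1+s)\Omega)-G(\Omega)\le(s^2-2cs)\|\Omega\|^2+O(\eta).
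$$

By (4.1), $\big|\frac{d}{d\psi}g(\mu\cos\psi)\big|\le2c|\sin\psi|$. The left side is therefore at least $-2c\sum_j\big(s|\psi_j\sin\psi_j|+s^2\psi_j^2/2\big)$. We obtain

$$
2cs\sum_j|\psi_j|\big(|\psi_j|-|\sin\psi_j|\big)\le(1+c)s^2\|\Omega\|^2+O(\eta).
$$

Since $|\psi_j|\le\pi/c$, the choice $s=\sqrt\eta$ gives $\|\Omega\|=O(\eta^{1/8})$. Moreover, $G(\Omega)\le p\omega^2$, so $\|B\|^2\le p\omega^2+O(\eta)$.

Assume now that $\|\Delta\|_\beta^2\le p\omega^2+\eta$. By convexity, $g(\mu\cos\psi)\ge\omega^2-2c(1-\cos\psi)$. Thus

$$
p\omega^2+\eta\ge E(Z)+c\|\Omega\|^2\ge p\omega^2+c\sum_j(\psi_j^2-2+2\cos\psi_j)-O(\eta).
$$

This gives $\|\Omega\|=O(\eta^{1/4})$, and again $\|B\|^2\le p\omega^2+O(\eta)$.

In both cases, (2.1) gives $M=\cos\sqrt{B^TB}+O(\|A\|)$. Every eigenvalue of $\sqrt{B^TB}$ is then at least $\omega-O(\eta^{1/8})$. The bound on $\|B\|^2$ forces all of them to equal $\omega+O(\eta^{1/8})$. ∎

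### 4.3. The matrix cusp equation

By a *convergent series*, we mean a real power series in noncommuting letters that converges absolutely when each letter is replaced by some number $r>0$. Its coefficients do not depend on $p$. Its *commutative image* is obtained by letting the letters commute.

**Lemma 4.4.** *For $Z$ as in Lemma 4.1, $Z(0)^TZ(1)$ is a function $F(a,T)$. There are spectral neighbourhoods of $(0,\omega^2I)$ and of $\mu I$, with radii depending only on $\beta$, such that for each $M$ in the second one:*

*(a) The equation $F(a,T)=M$ has exactly one solution in the first one. It can be computed, and it satisfies $T\succ0$ and $\|T-a^2\|_2<\pi^2$.*

*(b) $\mathcal D(M)$ is the trace of a convergent series in $\mathrm{sym}\,M-\mu I$ and $\mathrm{skew}\,M$, whose commutative image is $g(\mathrm{sym}\,M)$.*

*Proof.* The upper left blocks $P_k$ of the powers of $\left[\begin{smallmatrix}2a&-B^T\\B&0\end{smallmatrix}\right]$ satisfy $P_0=I$, $P_1=2a$ and $P_{k+2}=2P_{k+1}a-P_kT$. Therefore $F=\sum_kP_ke^{-a}/k!$ is an entire series in $a$ and $T$. So is $F^T$, which is obtained by reversing the words and changing the sign of $a$.

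With $\nu^2=T-a^2$, the commutative images of $\mathrm{sym}\,F$ and $\mathrm{skew}\,F$ are $\cos\nu$ and $a\sin\nu/\nu$. At $(0,\omega^2I)$, their linear parts are

$$
-\frac{\sin\omega}{2\omega}(T-\omega^2I)\qquad\text{and}\qquad\frac{\sin\omega}{\omega}\,a,
$$

which form an invertible map. The contraction that proves the inverse function theorem thus converges in every Banach algebra, with the same radii. For matrices with the spectral norm, it preserves the symmetry of $T$ and the skew-symmetry of $a$, and it gives (a). For series with a weighted $\ell^1$ norm, it shows that $a$ and $T$ are convergent series in $\mathrm{sym}\,M-\mu I$ and $\mathrm{skew}\,M$.

By Lemma 4.1(a), $\mathcal D(M)=\mathrm{Tr}(T-a^2)$. The commutative image of $T-a^2$ is $\nu^2=g(\cos\nu)$, which gives (b). ∎

For $(\Omega,M)$ near $(0,\mu I)$, define

$$
\mathcal E(\Omega,M)=\mathcal D(Me^{-\Omega})+c\|\Omega\|^2 .
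$$

Let $Z$ be the Euclidean geodesic given by Lemma 4.4 for $Me^{-\Omega}$, with data $(a,T)$, and let $\gamma(t)=Z(t)e^{t\Omega}$. The curve $\gamma(t)e^{-t\Omega'}$ shows that

$$
\mathcal D(Me^{-\Omega'})\le\int_0^1\|\dot\gamma-\gamma\Omega'\|^2dt,
$$

with equality at $\Omega'=\Omega$. Both sides thus have the same gradient there, so that

$$
\nabla_\Omega\mathcal E=2c\Omega-2\int_0^1e^{-t\Omega}ae^{t\Omega}dt.\tag{4.2}
$$

Write $M=\mu I+M_s+M_a$, with $M_s$ symmetric and $M_a$ skew-symmetric. By Lemma 4.4, $\mathcal E$ is the trace of a convergent series in $\Omega,M_s,M_a$ with commutative image

$$
g\big((\mu+M_s)\cosh\Omega-M_a\sinh\Omega\big)-c\Omega^2 .
$$

Give $\Omega,M_s,M_a$ the weights $1,2,3$. A word of weight at most $4$ is determined by its letters up to a cyclic rotation. The terms of $\mathcal E$ of weight at most $4$ can therefore be read from the commutative image. Let $g_1=g'(\mu)$ and $g_2=g''(\mu)$. The term in $\Omega^2$ cancels by (4.1), and we get

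$$
\mathcal E=p\omega^2+g_1\mathrm{Tr}M_s+\tfrac{g_2}2\mathrm{Tr}M_s^2+\kappa_4\mathrm{Tr}\,\Omega^4+\kappa_2\mathrm{Tr}(M_s\Omega^2)+\kappa_1\mathrm{Tr}(M_a\Omega)+\mathcal R,\tag{4.3}
$$

$$
\kappa_4=\frac{g_1\mu}{24}+\frac{g_2\mu^2}{8}>0,\qquad\kappa_2=\frac{g_1+g_2\mu}{2}<0,\qquad\kappa_1=-g_1>0 .
$$

The remainder $\mathcal R$ collects the words of weight at least $5$. If $\|\Omega\|\le s$, $\|M_s\|\le s^2$ and $\|M_a\|\le s^3$ with $s$ below a constant, then $\mathcal R=O(s^5)$ and $\nabla_\Omega\mathcal R=O(s^4)$.

For a symmetric $S$ and a skew-symmetric $K$, define on $\mathrm{Skew}(p)$

$$
\Phi(H)=\tfrac14\|H^2\|^2+\mathrm{Tr}(SH^TH)+\langle K,H\rangle,\qquad\nabla\Phi(H)=-H^3+SH+HS+K.\tag{4.4}
$$

We call $\nabla\Phi(H)=0$ the *matrix cusp equation*, since it reduces to the equation of the cusp catastrophe for $p=2$.

**Theorem 4.5** (Normal form). *Let $0<\beta<1$ and $n\ge2p$. There is $C=C(\beta)$ with the following property. Let $R\ge\max(2,p,\|S\|,\|K\|)$, let $0<\delta\le R^{-C}$, and set*

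$$
M_\delta=\mu I-\frac{4\kappa_4}{\kappa_2}\delta^2S-\frac{4\kappa_4}{\kappa_1}\delta^3K .
$$

*Then there is a number $E_0\le p\omega^2+\delta/2$ such that the following hold.*

*(a) Let $\|U^T\mathrm{Exp}_U(\Delta)-M_\delta\|\le\delta^5$. Assume that $\Delta$ is short or that $\|\Delta\|_\beta^2\le p\omega^2+\delta$. Then $\Delta$ is short, and $H=(1-\beta)U^T\Delta/\delta$ satisfies*

$$
\|\nabla\Phi(H)\|\le\sqrt\delta,\qquad\big|\,\|\Delta\|_\beta^2-E_0-4\kappa_4\delta^4\Phi(H)\big|\le\delta^{9/2}.
$$

*(b) For $H_0\in\mathrm{Skew}(p)$ with $\|H_0\|\le R$, one can compute a curve $\gamma$ of constant speed with $\gamma(0)=U$ and $U^T\gamma(1)=M_\delta$, whose squared length is at most $E_0+4\kappa_4\delta^4\Phi(H_0)+\delta^{9/2}$.*

*Proof.* Let $E_0$ be the sum of the first three terms of (4.3) for $M=M_\delta$. As long as $\delta(R+\|H\|)$ is below a constant, (4.3) reads

$$
\begin{aligned}
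\mathcal E(\delta H,M_\delta)&=E_0+4\kappa_4\delta^4\Phi(H)+O\big(\delta^5(R+\|H\|)^5\big),\\
\nabla_\Omega\mathcal E(\delta H,M_\delta)&=4\kappa_4\delta^3\nabla\Phi(H)+O\big(\delta^4(R+\|H\|)^4\big).
\end{aligned}\tag{4.5}
$$

Part (b) follows from Lemmas 4.4(a) and 4.1(c), with $\Omega=\delta H_0$.

For (a), let $M'=U^T\mathrm{Exp}_U(\Delta)$, and apply Lemma 4.3 with $\eta=\delta$. It gives $\delta(R+\|H\|)=O(\delta^{1/8})$, and it places $(\beta A,B^TB)$ in the neighbourhood of Lemma 4.4. In particular, $\Delta$ is short. By Lemma 4.1(b) and (4.2),

$$
\|\Delta\|_\beta^2=\mathcal E(\delta H,M'),\qquad\nabla_\Omega\mathcal E(\delta H,M')=0 .
$$

Replacing $M'$ by $M_\delta$ changes $\mathcal E$ and its gradient by $O(\delta^5)$. Hence (4.5) gives

$$
\|\nabla\Phi(H)\|=O\big(\delta(R+\|H\|)^4\big)\le O(\delta^{1/8})(R+\|H\|)^3 .
$$

On the other hand, $\|\nabla\Phi(H)\|\ge\|H\|^3/p-2R\|H\|-R$. For $C$ large, these two bounds imply $\|H\|=O(R)$. Inserting this into (4.5) proves both estimates. ∎

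## 5. Universality of the matrix cusp equation

The data $S,K$ have only $p^2$ entries, while a quadratic form on $\mathrm{Skew}(p)$ has on the order of $p^4$ coefficients. We create the missing couplings with auxiliary columns, in the spirit of the mediator gadgets of Hamiltonian complexity [19].

Let $\mathcal P$ be the class of rational polynomials

$$
f(x)=\sum_{i=1}^dw_ix_i^4+(\text{terms of degree at most }3),\qquad w_i>0 .
$$

We say that $(F,y_0,\sigma')$ *simulates* $(f,x_0,\sigma)$ through a rational affine map $\mathsf P$ if $\|\nabla F(y)\|\le\sigma'$ implies

$$
\|\nabla f(\mathsf Py)\|\le\sigma\qquad\text{and}\qquad f(\mathsf Py)-f(x_0)\le F(y)-F(y_0)+\sigma .
$$

Simulations compose, with the tolerances on the values adding up.

### 5.1. Perturbations and penalties

**Lemma 5.1.** *Let $F$ be a quartic polynomial, and let $\mathcal A$ be an affine subspace containing a point $y_0$. Let $R\ge2$ bound the dimension, the coefficients of $F$ and $\|y_0\|$. Assume that the quartic part of $F$ is at least $\|y\|^4/R$. Let $\widetilde F$ be a quartic polynomial whose coefficients are within $\zeta\le R^{-C}$ of those of $F$, where $C$ is a large absolute constant. Set $J=\widetilde F+\nu\,\mathrm{dist}(\cdot,\mathcal A)^2$ with $\nu\ge1$.*

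*If $\|\nabla J(y)\|\le\sigma'\le1$, then $\|y\|\le R^{O(1)}$. Moreover, the projection $\bar y$ of $y$ onto $\mathcal A$ satisfies*

$$
\|\nabla(F|_{\mathcal A})(\bar y)\|\le\sigma'+\rho,\qquad|J(y)-F(\bar y)|+|J(y_0)-F(y_0)|\le\rho,
$$

*with $\rho=R^{O(1)}(\zeta+1/\nu)$.*

*Proof.* The penalty contributes a nonnegative term to $\langle\nabla J(y),y-y_0\rangle$. Hence

$$
\|y-y_0\|\ge\langle\nabla\widetilde F(y),y-y_0\rangle\ge2\|y\|^4/R-R^{O(1)}(1+\|y\|^3),
$$

which bounds $\|y\|$. The normal component of $\nabla J(y)$ then gives $\|y-\bar y\|\le R^{O(1)}/\nu$. The claims follow because $F$ and $\nabla F$ are $R^{O(1)}$-Lipschitz on the ball in question. ∎

Thus a small perturbation of the coefficients yields a simulation, and so does the replacement of an affine constraint by a large penalty. The parameters needed have polynomial bit length.

### 5.2. Simulation by the matrix cusp equation

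**Lemma 5.2.** *Given $f\in\mathcal P$, $x_0$ and $\sigma>0$, one can compute in polynomial time rational $S,K,H_0,\sigma'$ and $\mathsf P$ such that $(\Phi,H_0,\sigma')$ simulates $(f,x_0,\sigma)$ through $\mathsf P$.*

*Proof.* We compose four steps, so all sizes remain polynomial. Additive constants are ignored.

*Step 1: removing the cubic terms.* By polarization, the cubic part of $f$ is $\sum_j\alpha_jt_j(x)^3$ for $O(d^3)$ rational linear forms $t_j$. For a small rational $\theta$,

$$
\tfrac12\Big(\theta t+\frac{\alpha}{2\theta^3}\Big)^4=\tfrac12\theta^4t^4+\alpha t^3+(\text{a quadratic polynomial in }t).
$$

Choose also rationals $\theta_i$ with $\theta_i^4/2$ close to $w_i$. Up to an arbitrarily small quartic form, we then have $f=\frac12\sum_{j=1}^ml_j(x)^4+q(x)$. Here $q$ is quadratic, the $l_j$ are affine, and $l_i=\theta_ix_i$ for $i\le d$.

Introduce the variables $\xi_j=l_j(x)$, express $q$ through $\xi_1,\dots,\xi_d$, and penalize the distance from $\xi$ to the image of $l$. By Lemma 5.1, $f$ is simulated by a function

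$$
\tfrac12\sum_{j=1}^m\xi_j^4+\xi^TW\xi+k_0^T\xi.\tag{5.1}
$$

*Step 2: passing to matrices.* Let $z(\xi)\in\mathrm{Skew}(2m)$ be block diagonal with $2\times2$ blocks and $z_{2j-1,2j}=\xi_j$. Then $\frac14\|z(\xi)^2\|^2=\frac12\sum_j\xi_j^4$ and $\|z(\xi)\|^2=2\|\xi\|^2$. Every linear form can be written as

$$
\sum_ja_j\xi_j=u^Tz(\xi)v,\qquad u=\sum_ja_je_{2j-1},\quad v=\sum_je_{2j}.
$$

Take $\alpha_0$ with $2\alpha_0I-W\succ0$. After a small perturbation of $W$, a Cholesky factorization writes $\xi^T(2\alpha_0I-W)\xi$ as half a sum of squares of rational linear forms.

The squared distance from $z\in\mathrm{Skew}(2m)$ to the matrices $z(\xi)$ is $\|z\|^2-2\sum_j(e_{2j-1}^Tze_{2j})^2$. We penalize it with a weight that is a perfect square. By Lemma 5.1, (5.1) is simulated by a function on $\mathrm{Skew}(2m)$ of the form

$$
\tfrac14\|z^2\|^2+\alpha\|z\|^2+\langle k,z\rangle-\tfrac12\sum_{j=1}^r(u_j^Tzv_j)^2.\tag{5.2}
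$$

*Step 3: a Lyapunov operator.* Let $E_j$ be the $2\times2m$ matrix with rows $u_j^T$ and $v_j^T$. For a large integer $\chi$, let $\hat b$ be the matrix with block rows $\chi^jE_j$. Set $D=\mathrm{diag}(\chi^{4j}I_2)_{j\le r}$ and $\mathcal Ly=Dy+yD$. Then

$$
\tfrac12\big\langle\hat bz\hat b^T,\mathcal L^{-1}(\hat bz\hat b^T)\big\rangle=\sum_{j,l}\frac{\chi^{2j+2l}}{2(\chi^{4j}+\chi^{4l})}\|E_jzE_l^T\|^2 .
$$

The terms with $j=l$ add up to $\frac12\sum_j(u_j^Tzv_j)^2$, and the other coefficients are at most $\chi^{-2}$. By Lemma 5.1, (5.2) is simulated by

$$
\Psi(z)=\tfrac14\|z^2\|^2+\alpha\|z\|^2+\langle k,z\rangle-\tfrac12\big\langle\hat bz\hat b^T,\mathcal L^{-1}(\hat bz\hat b^T)\big\rangle,
$$

with some starting point $z_0$.

*Step 4: the auxiliary columns.* Let $p=2m+2r$. For a large integer $\lambda$, set $b_0=\lambda\hat b$ and $s=\alpha I-b_0^Tb_0$, and write

$$
H=\begin{bmatrix}z&-b^T\\b&y\end{bmatrix},\qquad S=\begin{bmatrix}s&0\\0&\lambda^4D\end{bmatrix},\qquad K=\begin{bmatrix}k&\lambda^4b_0^TD\\-\lambda^4Db_0&0\end{bmatrix}.
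$$

In this step, $O(\cdot)$ hides polynomials in $p,|\alpha|,\|k\|,\|\hat b\|,\|D\|,\|z_0\|$, which do not depend on $\lambda$. Up to a constant,

$$
\Phi=\tfrac14\|H^2\|^2+\mathrm{Tr}\big(s(z^Tz+b^Tb)\big)+\langle k,z\rangle+\lambda^4\Pi,\qquad\Pi=\langle b-b_0,D(b-b_0)\rangle+\tfrac12\langle y,\mathcal Ly\rangle .
$$

With $\tilde s=s+b^Tb$, the blocks of $\nabla\Phi$ are

$$
\begin{aligned}
G_{11}&=-z^3+z\tilde s+\tilde sz+b^Tyb+k,\\
G_{21}&=\lambda^4D(b-b_0)-bz^2+b\tilde s-ybz-y^2b,\\
G_{22}&=\lambda^4\mathcal Ly+bzb^T+bb^Ty+ybb^T-y^3 .
\end{aligned}
$$

Assume that $\|\nabla\Phi(H)\|\le1$. Let $H_*$ be the matrix with blocks $(z,b,y)=(0,b_0,0)$. The contribution of $\Pi$ to $\langle\nabla\Phi(H),H-H_*\rangle$ is nonnegative. Since $\|H_*\|=O(\lambda)$, $\|s\|=O(\lambda^2)$ and $\|H^2\|^2\ge\|H\|^4/p$, it follows that $\|H\|=O(\lambda)$.

For $\lambda$ large, we now improve this bound block by block.

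1. $G_{21}$ gives $b-b_0=O(\lambda^{-1})$, and hence $\tilde s=O(1)$.
2. $G_{22}$ gives $\|y\|=O(\lambda^{-2})(1+\|z\|)$.
3. $G_{11}$ then gives $\|z^3\|=O(1+\|z\|)$, and hence $z=O(1)$.

Returning to $G_{21}$ and $G_{22}$, we obtain

$$
b=b_0+O(\lambda^{-3}),\qquad\tilde s=\alpha I+O(\lambda^{-2}),\qquad y=-\lambda^{-2}\mathcal L^{-1}(\hat bz\hat b^T)+O(\lambda^{-4}).\tag{5.3}
$$

Consequently, $G_{11}=\nabla\Psi(z)+O(\lambda^{-2})$.

It remains to compare the values. Expanding $\|H^2\|^2$ gives, up to a constant,

$$
\Phi=\tfrac14\|z^2\|^2+\mathrm{Tr}(\tilde sz^Tz)+\langle k,z\rangle+\tfrac12\|\tilde s\|^2+\langle bzb^T,y\rangle+\|yb\|^2+\tfrac14\|y^2\|^2+\lambda^4\Pi .
$$

Whenever $z=O(1)$ and (5.3) holds, this equals $\Psi(z)+\text{const}+O(\lambda^{-2})$. This applies to $H$, and also to the matrix $H_0$ with blocks $\big(z_0,\ b_0,\ -\lambda^{-2}\mathcal L^{-1}(\hat bz_0\hat b^T)\big)$. For $\lambda$ large, $\Phi$ therefore simulates $\Psi$ through $H\mapsto z$. ∎

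### 5.3. Simulation by geodesics

**Theorem 5.3** (Universality). *Fix a rational $\beta\in(0,1)$. Given $f\in\mathcal P$, $x_0$, $\sigma>0$ and $\eta>0$, one can compute in polynomial time an integer $p$, a polygon in $\mathrm{St}(2p,p)$ from $U=I_{2p\times p}$ to a point $\widetilde U$, a tolerance $\varepsilon>0$ and an affine map $\mathsf P$ with the following properties. Let $\ell$ be the length of the polygon. Then $\|U^T\widetilde U-\mu I\|\le\eta$, and for every $\Delta$ with $\|\mathrm{Exp}_U(\Delta)-\widetilde U\|\le\varepsilon$:*

*(a) if $\Delta$ is short, then $\|\nabla f(\mathsf P\Delta)\|\le\sigma$;*

*(b) if $\|\Delta\|_\beta\le\ell+\varepsilon$, then $\Delta$ is short and $f(\mathsf P\Delta)\le f(x_0)+\sigma$.*

*The integer $p$ does not depend on $\eta$. The same properties hold in $\mathrm{St}(n,p)$ for any $n\ge2p$, after appending zero rows.*

*Proof.* Let $(\Phi,H_0,\sigma')$ simulate $(f,x_0,\sigma/2)$, with $\sigma'\le\sigma/2$. Let $R$ bound $p,\|S\|,\|K\|,\|H_0\|$. Choose a rational $\delta\le\eta$ of polynomial bit length that is small enough for Theorem 4.5 and satisfies $(1+1/\kappa_4)\sqrt\delta\le\sigma'$. Set $\varepsilon=\delta^6$.

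Sample the curve of Theorem 4.5(b) at $O(\sqrt p)$ equally spaced times. Round the samples other than $U$ to rational points, within $\delta^6$. This defines the polygon and $\widetilde U$. For $\delta\le R^{-C}$ with $C$ large,

$$
(\ell+\varepsilon)^2\le E_0+4\kappa_4\delta^4\Phi(H_0)+2\delta^{9/2}\le p\omega^2+\delta .
$$

Every $\Delta$ with residual at most $\varepsilon$ satisfies $\|U^T\mathrm{Exp}_U(\Delta)-M_\delta\|\le2\delta^6$. Theorem 4.5(a) thus applies in both cases, and it gives $\|\nabla\Phi(H)\|\le\sigma'$. In case (b), it also gives $\Phi(H)\le\Phi(H_0)+\sigma'$. We let $\mathsf P$ be the composition of $\Delta\mapsto H$ with the map of Lemma 5.2. ∎

By (b), a minimal geodesic from $U$ to $\widetilde U$ is short. These pairs are therefore admissible for Problem 2.1.

## 6. The complexity of the geodesic endpoint problem

Both reductions below encode a computation by penalizing its gates. This idea is taken from [3, 10].

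### 6.1. Short geodesics

**Theorem 6.1.** *Fix a rational $\beta\in(0,1)$. Problem 2.1 with $n\ge2p$ is CLS-hard, already for $n=2p$. There is $C=C(\beta)$ such that its restriction to the pairs with $p\ge2$ and $\|U^T\widetilde U-\mu I\|\le p^{-C}$ is CLS-complete.*

*Proof of hardness.* Let $q$ be a quadratic polynomial on $[-1,1]^d$. By Theorems 3.1(a) and 5.3(a), it suffices to construct $f\in\mathcal P$ and $\sigma>0$ such that any point with $\|\nabla f\|\le\sigma$ yields a KKT point of $q$.

Let $\zeta\in(0,\frac14)$ be a number of polynomial bit length, fixed below. Take $\Lambda\ge2$ such that $|x^T\nabla q(x)|+1\le\Lambda^2\max(1,\|x\|_\infty)^2$ for all $x$. Choose an integer $r$ of polynomial magnitude with

$$
(1+\zeta/2)^{2^r-1}>\Lambda,\qquad2^{r+2}(1-\zeta)^{2^{r+2}-1}\le\zeta/2 .
$$

With $y_{i0}=x_i$ and $e_{ik}=y_{ik}-y_{i,k-1}^2$, define

$$
f=q(x)+\sum_{i=1}^d\Big(\nu\sum_{k=1}^re_{ik}^2+y_{ir}^4\Big)\in\mathcal P .
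$$

We choose first $\nu$ large and then $\sigma$ small, both of polynomial bit length.

Assume that $\|\nabla f\|\le\sigma$. We have the identity

$$
\sum_{i}\sum_{k=0}^r2^ky_{ik}\frac{\partial f}{\partial y_{ik}}=x^T\nabla q+\nu\sum_{i}\sum_{k=1}^r2^{k+1}e_{ik}^2+2^{r+2}\sum_iy_{ir}^4 .
$$

By the norm bound in Lemma 5.1, the left side is at most $1$ for $\sigma$ small. With $\bar x=\max(1,\|x\|_\infty)$, we deduce

$$
|e_{ik}|\le\Lambda\bar x/\sqrt\nu,\qquad y_{ir}^4\le\Lambda^2\bar x^2.\tag{6.1}
$$

Suppose that $|x_i|=\bar x\ge1+\zeta$ for some $i$, and let $t_k=|y_{ik}|/\bar x$. If $\Lambda/\sqrt\nu\le\zeta/2$, then by induction $t_k\ge(1+\zeta/2)t_{k-1}^2\ge1$. Hence $t_r>\Lambda$, which contradicts (6.1). Therefore $\|x\|_\infty<1+\zeta$.

Now (6.1) and a downward induction on $k$ give $|y_{ik}|\le\Lambda$. An upward induction then gives $|y_{ik}-x_i^{2^k}|\le\Lambda^{O(r)}/\sqrt\nu$. Eliminating $\nu e_{ir},\dots,\nu e_{i1}$ from the partial derivatives of $f$ yields

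$$
\big|\partial_iq+2^{r+2}y_{i0}y_{i1}\cdots y_{i,r-1}\,y_{ir}^3\big|\le\Lambda^{O(r)}\sigma .
$$

For suitable $\nu$ and $\sigma$, we conclude that $\big|\partial_iq+2^{r+2}x_i^{2^{r+2}-1}\big|\le\zeta/2$.

Let $I_\pm=\{i\mid\pm x_i>1-\zeta\}$. Consider the following linear system for $x'\in[-1,1]^d$:

$$
x_i'=\pm1\ \text{ and }\ \pm\partial_iq(x')\le0\quad(i\in I_\pm),\qquad\partial_iq(x')=0\quad(i\notin I_+\cup I_-).
$$

The point $x$ violates each constraint by at most $\zeta$. The least possible maximal violation is the value of a linear program whose size is polynomial in that of $q$. It is thus either zero or larger than $2^{-\mathrm{poly}}$. Fixing $\zeta$ below this threshold makes the system feasible, and linear programming returns an exact KKT point. ∎

*Proof of membership.* Let $M=U^T\widetilde U$ and $\eta=\|M-\mu I\|\le p^{-C}$, and use $O(\cdot)$ as in Section 4. Consider $\mathcal E(\cdot,M)$ on the box $|\Omega_{ij}|\le p^{-C_1}$. By (4.3), for $C_1$ large,

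$$
\langle\nabla_\Omega\mathcal E,\Omega\rangle\ge2\kappa_4\|\Omega\|^4/p-O(\eta)\tag{6.2}
$$

on this box. The projected gradient map of $\mathcal E$ is Lipschitz and can be computed, by Lemma 4.4 and (4.2). Finding one of its approximate fixed points is therefore in PPAD [8]. It is also in PLS, with the potential $\mathcal E$, and hence in CLS [9].

Since the box contains $0$, a $\zeta$-approximate fixed point satisfies $\langle\nabla_\Omega\mathcal E,\Omega\rangle\le O(\zeta)$. For $C$ large and $\zeta$ small, (6.2) shows that this point and its image are interior. Thus $\nabla_\Omega\mathcal E=O(\zeta)$.

The operator $a\mapsto\int_0^1e^{-t\Omega}ae^{t\Omega}dt$ is close to the identity and fixes $\Omega$. So (4.2) gives $a=c\Omega+O(\zeta)$. Choose the factor $Q$ of the Euclidean geodesic so that $Z(1)=\widetilde Ue^{-\Omega}$, which amounts to a well-conditioned linear system. By Lemma 4.1(b), $\Delta=Ua/\beta+QB$ is short, and $\mathrm{Exp}_U(\Delta)=Z(1)e^{a/c}=\widetilde U+O(\zeta)$. ∎

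**Corollary 6.2.** *Fix a rational $\beta\in(0,1)$, and assume that CLS is not solvable in polynomial time. Then no choice of $V_0$, $\widehat A_k$ and $\Gamma_k$ makes the iteration (3.1) reach the residual $\varepsilon$ on all instances of Problem 2.1 in time polynomial in the size of $(U,\widetilde U)$ and $\log(1/\varepsilon)$.*

*Proof.* Every iterate $\Delta_k$ is short, so such a choice would solve Problem 2.1 in polynomial time. ∎

### 6.2. Curve shortening

**Theorem 6.3.** *For every fixed rational $\beta>0$, Problem 2.2 is in PLS, and it is solvable in time polynomial in the input size and $1/\varepsilon$. For $\beta<1$, it is PLS-complete, already for $n=2p$.*

*Proof.* The upper bounds are proved in Appendix C. For hardness, take an instance $(\varphi,\zeta)$ of Theorem 3.1(b) with $\zeta<1$. After adding a constant, we have $2\le\varphi\le2B_\varphi+2$. Set $\Lambda=(2B_\varphi+3)^2+2$ and $\rho=\zeta^2/(16\Lambda)$.

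Lemma B.1 provides a straight-line program with gates $y_1,\dots,y_s$. Its output $P(x)$ approximates $\varphi$ within $\zeta/4$, in value and in gradient, on the box $\|x\|_\infty\le4\Lambda/\zeta$. Let $e_k$ be the difference between the variable $y_k$ and the expression that defines the $k$th gate. Define

$$
f(x,y)=y_s^2+\rho\|x\|^2+\nu\|e\|^2+\theta\Big(\sum_ix_i^4+\sum_ky_k^4\Big)\in\mathcal P,
$$

with $\nu$ large and $\theta$ small. As the starting point, take $x=0$ and the gate values at $0$, rounded so finely that $f\le\Lambda-1$ there.

By Theorem 5.3, any solution of the resulting instance of Problem 2.2 yields a point with $\|\nabla f\|\le\sigma$ and $f\le\Lambda$. Here $\sigma\le1$ is ours to choose. All terms of $f$ are nonnegative. Hence $\|x\|\le\sqrt{\Lambda/\rho}=4\Lambda/\zeta$ and $\|e\|^2\le\Lambda/\nu$.

The relation between $y$ and $e$ is triangular, so $y=Y(x,e)$ for a polynomial map $Y$ with $Y_s(x,0)=P(x)$. The gate values and constants are at most $2^{\mathrm{poly}}$ on the box. By induction over the gates, there is $\Gamma=2^{\mathrm{poly}}$ that bounds $Y$ and its first two derivatives for $x$ in the box and $\|e\|\le1/\Gamma$.

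Differentiate $f(x,Y(x,e))$ with respect to $x$, keeping $e$ fixed. The term $\nu\|e\|^2$ drops out, and we find

$$
\|P(x)\nabla P(x)+\rho x\|\le\Gamma^{O(1)}\big(\sigma+\theta+\sqrt{\Lambda/\nu}\big)\le\zeta/4
$$

for parameters of polynomial bit length. Since $P\ge1$ and $\rho\|x\|\le\zeta/4$, we get $\|\nabla P(x)\|\le\zeta/2$. Therefore $\|\nabla\varphi(x)\|\le\zeta$. ∎

## 7. Conclusion

For rational $\beta<1$, which includes the canonical metric, giving up minimality does not make the endpoint problem easy at high accuracy. Computing a short geodesic is CLS-hard, and shortening a curve to a geodesic is PLS-complete. Unless these classes are tractable, a linear convergence theorem with a polynomially controlled rate must restrict the inputs, whatever the initialization.

The mechanism is a single conjugate point, whose perturbations can encode any polynomial of the class $\mathcal P$. It disappears for the Euclidean metric, since $\omega\to\pi$ as $\beta\to1$. We leave open the complexity for fixed $p$, the complexity for random pairs, and the exact class of Problem 2.1 when the pairs are unrestricted.

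## Appendix A. Long geodesics are easy to find

The construction below is related to the quasi-geodesics of [4].

**Proposition A.1.** *Let $\beta>0$, $n\ge2p$, $U,\widetilde U\in\mathrm{St}(n,p)$ and $0<\varepsilon<1$. One singular value decomposition and one logarithm of a unitary matrix give a vector $\Delta$ with $\|\mathrm{Exp}_U(\Delta)-\widetilde U\|\le\varepsilon$ and $\|\Delta\|_\beta=O(p^2/\varepsilon)$. The constant depends only on $\beta$.*

*Proof.* Let $D$ and $Y$ be skew-symmetric with $e^D=I$, and set $\bar Y=\int_0^1e^{-tD}Ye^{tD}dt$. Duhamel's formula gives $\|e^{D+Y/k}-e^{\bar Y/k}\|_2\le\|Y\|_2^2/k^2$. Taking $k$th powers,

$$
\|e^{kD+Y}-e^{\bar Y}\|_2\le\|Y\|_2^2/k.\tag{A.1}
$$

Take a singular value decomposition of $U^T\widetilde U$ with factors in $\mathrm{SO}(p)$ and signed singular values. After multiplying $U$ and $\widetilde U$ on the right by the same rotation, we have $\widetilde U=(U\cos\Theta+Q\sin\Theta)O$. Here $\Theta$ is diagonal with entries in $[0,\pi]$, and $O\in\mathrm{SO}(p)$.

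If $\beta\ne\frac12$, choose $A\in\mathrm{Skew}(p)$ with $e^{\tau A}=O$ and $\|\tau A\|_2\le\pi$, and set $B=\Theta+2\pi k\,\mathrm{diag}(1,\dots,p)$. Write $X=kD+Y$, where $kD$ is the part proportional to $k$. The frequencies are distinct and $A$ has a zero diagonal, so $\bar Y=\left[\begin{smallmatrix}0&-\Theta\\\Theta&0\end{smallmatrix}\right]$.

If $\beta=\frac12$, write a skew-Hermitian logarithm of $e^{i\Theta}O$, of spectral norm at most $\pi$, as $A/2+iB_1$. Set $B=B_1+2\pi kI$. Then $\bar Y=\left[\begin{smallmatrix}A/2&-B_1\\B_1&A/2\end{smallmatrix}\right]$, and the first block column of $e^{\bar Y}$ consists of $(\cos\Theta)O$ and $(\sin\Theta)O$.

In both cases, (2.1) and (A.1) give a residual $O(\sqrt p/k)$, and $\|\Delta\|_\beta=O(kp^{3/2})$. Take $k$ of order $\sqrt p/\varepsilon$. ∎

## Appendix B. Approximation by straight-line programs

In a *straight-line program*, each gate is either a rational affine function of the inputs and earlier gates, or the square of one of them. Products are obtained from squares. The next lemma is a smooth version of the bit extraction used in [9, 10].

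**Lemma B.1.** *Let $\varphi$ be as in Theorem 3.1(b). Given a box and $\zeta>0$, one can compute in polynomial time a straight-line program whose output $P$ satisfies $|P-\varphi|+\|\nabla P-\nabla\varphi\|\le\zeta$ on the box. All gate values on the box are at most $2^{\mathrm{poly}}$.*

*Proof.* After rescaling, the box is $[\frac14,\frac34]^2$. Let $h=2^{-m}$, and let $b$ be a precision parameter. Call a quantity *negligible* if it is at most $2^{-b}\,2^{\mathrm{poly}(m,\text{size})}\,\mathrm{poly}(b)$.

A Taylor polynomial of $e^{i\pi t}$ followed by repeated squaring computes $\frac12\sin(2^j\pi t)$ and $\frac12\cos(2^j\pi t)$, for $j\le m+1$ and $t\in[0,1]$, with $C^1$-error at most $2^{-b}$.

The map $t\mapsto(3t-t^3)/2$ preserves $[-1,1]$, has a derivative bounded by $\frac32$ there, and converges quadratically to $\pm1$. Iterating it $O(\log(1/a)+\log b)$ times gives an *approximate sign*. Its derivative is at most $\mathrm{poly}(b/a)$ on $[-1,1]$, and it is negligibly $C^1$-close to the sign function for $|t|\ge a$. We use it only with $a=\frac14$ and $a=h/8$.

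Fix a shift $v\in\{0,h/2\}^2$. Call $x$ *good* for $v$ if both coordinates of $x-v$ are at distance at least $h/8$ from $h\mathbb Z$. At a good point, the approximate signs of $\frac12\sin(2^j\pi(x_i-v_i))$, $j\le m$, give the binary digits of the grid cell of $x-v$, with negligible $C^1$-error.

A Boolean circuit of polynomial size maps these digits to the coefficients of the affine Taylor polynomial of $\varphi$ at the corner of the cell, within $h^2$. Replace each NAND gate by $(t,t')\mapsto1-tt'$, which preserves $[0,1]$, and evaluate the resulting affine function at $x$. This gives a program $P_v$. Its value and gradient are bounded by $2^{\mathrm{poly}(m,\text{size})}\mathrm{poly}(b)$ on the whole box. At good points, up to negligible terms,

$$
P_v-\varphi=O((1+L)h^2),\qquad\nabla P_v-\nabla\varphi=O((1+L)h).
$$

Let $\varsigma_i$ be the approximate sign of $\frac12\cos(2\pi x_i/h)$, with $a=\frac14$. Let $w_v$ be the product over $i=1,2$ of $(1-\varsigma_i)/2$ if $v_i=0$, and of $(1+\varsigma_i)/2$ otherwise. Then $0\le w_v\le1$, $\sum_vw_v=1$ and $\|\nabla w_v\|\le\mathrm{poly}(b)/h$. Both $w_v$ and $\nabla w_v$ are negligible wherever $x$ is not good for $v$.

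Set $P=\sum_vw_vP_v$, so that $P-\varphi=\sum_vw_v(P_v-\varphi)$. Choose $b$ polynomial in $m$ and the input size, so that the negligible terms are below $h^2$. The $C^1$-error is then at most $\mathrm{poly}(b)(1+L)2^{-m}$. This is below the target for some polynomially large $m$. ∎

## Appendix C. The upper bounds in Theorem 6.3

We use a discrete curve-shortening process of leapfrog type [18]. Constants depend only on $\beta$, and we may assume that $\varepsilon\le1$.

For a chain $V_0=U,V_1,\dots,V_m=\widetilde U$, let

$$
J=m\sum_id_\beta(V_i,V_{i+1})^2 .
$$

Take $m$ to be a large constant times $(\ell^2+1)/\varrho^2$. Then $J\le\ell^2+1$ forces consecutive points to be within $\varrho/4$ of each other. Sampling the given polygon at equal arc lengths gives an initial chain with $J\le\ell^2$.

Let $r_i=\mathrm{Log}_{V_i}V_{i-1}+\mathrm{Log}_{V_i}V_{i+1}$. The gradient of $J$ with respect to $V_i$ is $-2mr_i$, and its Hessian is $O(m)$ by Section 2.1. A gradient step of size $\mathrm{const}/m$ at $V_i$ therefore decreases $J$ by at least a constant times $m\|r_i\|^2$.

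Set $\zeta=\varepsilon/(Cm^2)$ with $C$ large. Encode each interior vertex by a matrix with polynomially many bits per entry, which stands for its polar factor. The precision is chosen so that all rounding errors in $J$ are much smaller than $\zeta^2$. The potential is the computed value of $J$, and the neighbour is obtained by a gradient step at a vertex with the largest computed $\|r_i\|$.

Some strings are far from the manifold, have a step longer than $\varrho$, or have a potential above the initial one. These receive a maximal potential and have the initial chain as their neighbour. This defines a PLS instance. At each of its local optima, $\|r_i\|\le\zeta$ for all $i$, and $J\le\ell^2+\zeta^2$.

For such a chain, let $\Delta_i=m\,\mathrm{Log}_{V_i}V_{i+1}$ and $W_i=\mathrm{Exp}_{V_i}((1-i/m)\Delta_i)$. Then $W_{m-1}=\widetilde U$. Moreover, $W_{i-1}=\mathrm{Exp}_{V_i}\big((1-i/m)(\Delta_i-mr_i)\big)$, so that $\|W_i-W_{i-1}\|=O(m\zeta)$. Summing over $i$,

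$$
\|\mathrm{Exp}_U(\Delta_0)-\widetilde U\|=O(m^2\zeta).
$$

Consecutive speeds $\|\Delta_i\|_\beta$ differ by $O(m\zeta)$, and the smallest one is at most $\sqrt J$. Hence $\|\Delta_0\|_\beta\le\ell+O(m^2\zeta)$. A rational tangent approximation of $\Delta_0$ solves Problem 2.2.

Finally, start from the initial chain and stop as soon as all $\|r_i\|$ are certified to be at most $\zeta$. This takes $O((\ell^2+1)/\zeta^2)$ steps, which is polynomial in the input size and $1/\varepsilon$. ∎
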